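# THE EDGE OF STABILITY OF ZEROTH-ORDER DESCENT IS THERMAL EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Full-batch zeroth-order (ZO) gradient descent tends to train with its Hessian trace near $2/\eta$. With clipping it trains beyond this edge, near a nonlinear balance that has been derived for quadratic losses under a moment closure. We prove that the edge and the balance are one phenomenon: thermal equilibrium at a temperature generated by the optimizer itself. For smooth losses of high effective rank, convex or not, the time-averaged gap to the balance equals a relative Fisher information, up to a vanishing error. With batch clipping or no clipping, the gap closes exactly when the iterates, conditioned on their temperature, follow a Gibbs law to leading order. For per-sample clipping, the same identity gives a scalar balance law. Beyond the edge, batch clipping acts as a thermostat: a plateau of the trace forces the gradient norm to concentrate and selects one explicit temperature. We apply these results to prove self-stabilization at the edge for nonconvex synchronization losses and a global risk bound for two-layer networks.

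## 1 INTRODUCTION

Gradient descent with step size $\eta$ often operates at the Edge of Stability (EoS), where the top Hessian eigenvalue is close to $2/\eta$ (Cohen et al., 2021). For ZO descent, Song et al. (2026) observe the same behavior with the trace in place of the top eigenvalue. Anonymous (2026) shows that clipping lets ZO training continue at several times this curvature. The runs then approach a balance $\eta\gamma\operatorname{Tr}H\approx2$, where $\gamma<1$ depends on the clipping threshold and the gradient norm.

Both explanations track a covariance on a fixed quadratic, and the clipped one also assumes that the gradient norm self-averages. This leaves open what the edge and the balance mean on a general loss. What distribution do the iterates follow there? What does a trajectory that falls short of the balance lack? Why should the gradient norm self-average?

A small-step diffusion limit does not answer these questions, because at the edge the step is not small. Along a Gaussian search direction $u$ we have $\eta u^\top Hu\approx2$, so each update jumps across the minimum of its search line. We show that high dimension can take the place of a small step.

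**Contributions.** Our results concern the iterates at constant step size, without a closure.

- **The gap to the edge is a distance from equilibrium.** For updates along one Gaussian direction, an observable gap equals a relative Fisher information (Theorem 3.1). With batch clipping or no clipping, the reference law is Gibbs (Theorem 3.2). With per-sample clipping, we obtain a scalar law for the gated trace (Corollary 3.3).
- **Beyond the edge, clipping is a thermostat.** A steady trace forces both self-averaging and the Gibbs law at an explicit temperature, with no convexity or mixing assumption (Theorem 4.1).
- **Equilibrium is reached in nonconvex models.** Unclipped ZO equilibrates at the edge on synchronization losses. Clipped ZO beyond the edge satisfies a global risk bound for two-layer networks (Section 5).

**Related work.** The closest work is Anonymous (2026), from which we take the clipping rules, the function $\gamma$ and the balance equation. The mean per-sample update also appears in Gollapudi et al. (2026). Marshall et al. (2024) derive high-dimensional equations for clipped SGD on least squares, and Litman (2026) uses a telescoped loss balance for deterministic EoS.

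Gibbs limits for ZO methods are known with injected noise (Bruno & Lim, 2026), and with noisy evaluations and vanishing steps (Jia & Ouyang, 2026). In those settings an external noise source sets the temperature. Thermodynamic descriptions of SGD include Chaudhari & Soatto (2018) and Yaida (2019).

For diffusions, the entropy balance behind our identity is classical (Bogachev & Röckner, 1995). The temperature we find is the configurational temperature of statistical mechanics (Rugh, 1997). Measuring a time-averaged law by Fisher information follows Balasubramanian et al. (2022). Our passage from the discrete chain to a diffusion combines Föllmer's drift (Föllmer, 1985; Lehec, 2013) with the error-feedback idea of Stich et al. (2018).

## 2 PRELIMINARIES

Let $L:\mathbb R^d\to\mathbb R$ be $C^2$. Write $g=\nabla L$, $H=\nabla^2L$, $r=|g|$ and $\tau=\operatorname{Tr}H$. For a random vector $V$, let $\|V\|_k=(\mathbb E|V|^k)^{1/k}$.

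### 2.1 One-direction updates

We study Markov chains
$$x_{t+1}=x_t-s_tu_t,\qquad u_t\sim\mathcal N(0,I_d),\tag{1}$$
started at an arbitrary point $x_0$. The scalar $s_t$ is a measurable function of $x_t$, $u_t$ and possibly further independent randomness. Given $x_t=x$, define
$$b(x)=\mathbb E[su],\qquad \sigma(x)^2=\mathbb E[s^2],\qquad R=|b|/\sigma,\qquad v=2b/\sigma^2 .$$
Cauchy–Schwarz gives $R\le1$.

**Assumption 2.1** (Slow variation). There are $\Lambda\ge1$, $\varepsilon\ge d^{-1/2}$, a matrix $A$ with $\|A\|_F\le\varepsilon$, and a function $K$ with $|K|\le\Lambda$, such that:

1. $0<\sigma_-\le\sigma(x)\le\sigma_+<\infty$, and $\|s\|_k\le\Lambda\sqrt k\,\sigma(x)$ for all $k\ge1$;
2. $|b(x)-b(y)|+|\sigma(x)-\sigma(y)|+\sigma_+|K(x)-K(y)|\le\Lambda|A(x-y)|$;
3. $|\operatorname{div}b-K|\le\Lambda\varepsilon$ almost everywhere.

The *gap* of the update is
$$\mathcal D(x)=R(x)^2-K(x)/2 .$$
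Unless stated otherwise, constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and small constants $c$, depend only on $\Lambda$.

### 2.2 Clipping rules

As in Anonymous (2026), we work with exact directional derivatives. Let $\operatorname{clip}_C$ be the projection onto $[-C,C]$, where $C=\infty$ means no clipping. For $\zeta\sim\mathcal N(0,1)$, put
$$p(\kappa)=\Pr(|\zeta|<\kappa),\qquad\mu_2(\kappa)=\mathbb E\min(\zeta^2,\kappa^2),\qquad\gamma=\mu_2/p .$$

**Batch clipping.** Fix a floor $r_0>0$, let $\xi\sim\mathcal N(0,1)$ be independent of $u$, and set
$$s=\eta\operatorname{clip}_C\!\big(u^\top g+(r_0^2-r^2)_+^{1/2}\xi\big).\tag{2}$$
This is exactly batch-clipped ZO descent whenever $r\ge r_0$. The floor keeps the chain from freezing at a critical point. It enters our bounds only through its logarithm.

With $\tilde r=\max(r,r_0)$ and $\kappa=C/\tilde r$, Stein's identity gives $b=\eta p\,g$, and $\sigma^2=\eta^2\tilde r^2\mu_2$. We take $K=\eta p\tau$ and $\sigma_+=\eta\min(C,\sup\tilde r)$, assumed finite. We require
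$$\eta|\tau|\le\Lambda,\qquad\eta|g(x)-g(y)|+\eta\sigma_+|\tau(x)-\tau(y)|\le|A(x-y)| .\tag{3}$$

Small $\varepsilon$ expresses high effective rank. For a quadratic near the edge, $A=\eta H$ gives $\varepsilon\asymp\|H\|_F/\operatorname{Tr}H$. In the models of Section 5, $\varepsilon\asymp d^{-1/2}$.

**Per-sample clipping.** Let $L=n^{-1}\sum_iL_i$ and $C<\infty$. Suppose that every $L_i$ satisfies (3) with $\sigma_+=\eta C$ and a common $A$. The step is $s=\frac\eta n\sum_i\operatorname{clip}_C(u^\top g_i)$. Wherever its standard deviation falls below $\sigma_-=\eta C/\Lambda$, we add an independent Gaussian that restores this value. We take $K=\eta\operatorname{Tr}H_p$, where
$$H_p=\frac1n\sum_ip(C/|g_i|)H_i$$
is the gated Hessian.

Both rules satisfy Assumption 2.1 after enlarging $\Lambda$ by a constant factor (Lemma A.1).

### 2.3 Time averages and shadows

Fix a horizon $N\ge1$. Let $U$ be exponential with mean $N$ and independent of the chain. Put $J=\lfloor U\rfloor$, and write $\langle f\rangle=\mathbb Ef(x_J)$ for the resulting time average. Our error terms are
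$$\ell=\log\frac{3d\sigma_+}{\sigma_-},\qquad\omega=\ell^2\sqrt\varepsilon,\qquad\mathcal E=\omega+\frac{d(\ell+\log N)}{N}.$$
Throughout, we assume $\mathcal E\le c$.

The law of $x_J$ has an atom at $x_0$, so it must be smoothed before its Fisher information is taken. A law $\nu$ *shadows the run with failure probability $\delta$* if $y\sim\nu$ can be coupled with $x_J$ so that, with probability at least $1-\delta$,
$$|y-x_J|\lesssim\sqrt{\ell d}\,\sigma(x_J),\qquad|A(y-x_J)|\lesssim\omega\,\sigma(x_J).\tag{4}$$
A single update has length about $\sigma\sqrt d$. Thus $y$ lies within one step of the iterate, up to a factor $\sqrt\ell$.

## 3 THE GAP TO THE EDGE IS A FISHER INFORMATION

A diffusion with drift $-b$ and slowly varying variance $\sigma^2$ is in detailed balance when its density satisfies $\nabla\log\nu\approx-v$. We measure the failure of this relation by
$$\mathcal I(\nu)=\frac14\int\sigma^2\,|\nabla\log\nu+v|^2\,d\nu .$$
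Since $\sigma^2|v|^2/4=R^2$, this quantity is a squared relative error whenever $R\asymp1$.

**Theorem 3.1** (Gap identity). *Under Assumption 2.1, there is a locally Lipschitz density $\nu$ that shadows the run with failure probability $O(\omega)$ and satisfies*
$$\boxed{\ \mathcal I(\nu)=\langle\mathcal D\rangle+O(\mathcal E).\ }\tag{5}$$
*Conversely, every locally Lipschitz density $\nu'$ that shadows the run with failure probability $\delta$ satisfies*
$$|\langle\mathcal D\rangle|\le\mathcal I(\nu')^{1/2}+O(\omega+\delta).$$

The average gap therefore vanishes if and only if the run is within one step of a law in approximate detailed balance. The converse makes this statement independent of how the smoothing is done.

The proof splits each update into an exactly Gaussian part, of length about $\sigma\sqrt d$, and a remainder of length $O(\ell\sigma)$. The remainder carries the whole drift, so it cannot be dropped. We store it and release it gradually, which averages out its fluctuations. This produces an Itô process that stays within one step of the chain, uniformly in time, and whose entropy balance is (5). All proofs are in Appendix A.

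### 3.1 Batch clipping: the balance is a Gibbs state

For rule (2), $v=g/T$, where
$$T(x)=\frac{\sigma^2}{2\eta p}=\frac{\eta\gamma\,\tilde r^2}{2}$$
is the *temperature*. Above the floor,
$$\mathcal D=\frac{p^2}{\mu_2}\Big(1-\frac{\eta\gamma\operatorname{Tr}H}{2}\Big),\qquad\frac{p^2}{\mu_2}\asymp1.\tag{6}$$
Without clipping, this is simply $1-\eta\operatorname{Tr}H/2$.

Write $\pi_T\propto e^{-L/T}$ and $I(\nu\|\pi_T)=\int|\nabla\log\nu+g/T|^2d\nu$. The latter makes sense even when $\pi_T$ cannot be normalized. Both $\sigma$ and $T$ are increasing functions of $\tilde r\in(0,\infty)$, so we may write $\sigma=\varsigma(T)$.

**Theorem 3.2** (Gibbs law at the balance). *Assume (2) and (3), with $C\le\infty$. Draw $y\sim\nu$, and read its temperature with a small independent error: $\widehat T=T(y)e^{\sqrt\varepsilon\,\zeta}$. Let $\nu_{\widehat T}$ be the conditional law of $y$ given $\widehat T$. Then*
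$$\frac14\,\mathbb E\big[\varsigma(\widehat T)^2\,I(\nu_{\widehat T}\|\pi_{\widehat T})\big]=\langle\mathcal D\rangle+O(\mathcal E).$$

By (6), the unclipped edge $\eta\operatorname{Tr}H=2$ and the clipped balance $\eta\gamma\operatorname{Tr}H=2$ have the same meaning. Conditioned on its temperature, the iterate follows the Gibbs law to leading order in Fisher information. A run that falls short of the balance is out of equilibrium by exactly its shortfall.

### 3.2 Per-sample clipping: a scalar balance law

Anonymous (2026) describes per-sample clipping by a matrix equation. Theorem 3.1 shows that this rule also obeys a scalar law.

**Corollary 3.3** (Gated trace). *For the per-sample rule,*
$$\langle\eta\operatorname{Tr}H_p\rangle=2\langle R^2\rangle-2\mathcal I(\nu)+O(\mathcal E).$$

Here $R^2$ is the fraction of the variance of $s$ that is linear in $u$. The averaged gated trace is therefore at most $2\langle R^2\rangle/\eta$ up to the error term, with equality exactly at detailed balance.

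The closed quadratic model of Anonymous (2026) with isotropic diffusion lies at this equality. Its stationary covariance is $W=\sigma^2H_p^{-1}/(2\eta)$, so its mean squared drift is $\eta^2\operatorname{Tr}(H_p^2W)=\sigma^2\eta\operatorname{Tr}H_p/2$.

## 4 BEYOND THE EDGE, CLIPPING IS A THERMOSTAT

We now ask what makes the gap close. Consider rule (2) with $C<\infty$. A reference trace $\tau_\star>2/\eta$ determines a gradient norm and a temperature through
$$\eta\,\gamma(C/r_\star)\,\tau_\star=2,\qquad T_\star=r_\star^2/\tau_\star .\tag{7}$$
Far beyond the edge, $T_\star\approx\frac\pi8(\eta C)^2\tau_\star$.

**Theorem 4.1** (Thermostat). *Assume (3). Let $\tau_\star(x)$ be any measurable function with $2+1/\Lambda\le\eta\tau_\star\le\Lambda$, and suppose $r_0\le\inf r_\star/2$.*

*(i) Put $\mathcal Q=\mathbb E\big[(L(x_J)-L(x_{J+1}))/T_\star(x_J)\big]$. Then*
$$\mathcal I(\nu)+\big\langle\min\{1,(r/r_\star-1)^2\}\big\rangle\ \lesssim\ \big\langle\eta^2(\tau-\tau_\star)^2\big\rangle+\mathcal Q_++\mathcal E .\tag{8}$$

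*(ii) Suppose that $\tau_\star$ is constant and $L$ is bounded below. Then the left side of (8) is $O(\delta_\star)$, where*
$$\delta_\star=\big\langle\eta^2(\tau-\tau_\star)^2\big\rangle+\frac{L(x_0)-\inf L}{NT_\star}+\mathcal E .$$
*If $\delta_\star\le c$, there is a density $\nu_\star$ that shadows the run with failure probability $O(\delta_\star)$ and satisfies*
$$I(\nu_\star\|\pi_{T_\star})\lesssim\delta_\star\,\tau_\star/T_\star .\tag{9}$$

The scale $\tau_\star/T_\star$ is the squared length of the Gibbs score at $r=r_\star$. Part (ii) thus turns one observable fact, a plateau of the trace beyond the edge, into three conclusions. The gradient norm self-averages, the balance holds, and the iterates follow the Gibbs law at temperature (7).

Suppose in addition that $\pi_{T_\star}$ satisfies the log-Sobolev inequality $\mathrm{KL}\le\frac{T_\star}{2\alpha}I$, as it does when $L$ is $\alpha$-strongly convex. This implies $W_2^2\le\frac{2T_\star}{\alpha}\mathrm{KL}$ (Otto & Villani, 2000), so (9) gives
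$$\mathrm{KL}(\nu_\star\|\pi_{T_\star})\lesssim\delta_\star\tau_\star/\alpha,\qquad W_2^2(\nu_\star,\pi_{T_\star})\lesssim\delta_\star T_\star\tau_\star/\alpha^2 .$$

Part (i) also covers a moving trace. If the run stays beyond the edge, take $\tau_\star=\tau$ along it. The only remaining obstruction is $\mathcal Q$, a discrete line integral of $-dL/T_\star(\tau)$ in the loss–trace plane. Informally, such a run can stay out of equilibrium only by continuing to descend or by circling in that plane.

## 5 TWO NONCONVEX MODELS

The following results make no assumption on the trajectory. Both use rule (2) with $r_0=d^{-10}$ and $d$ large.

### 5.1 Self-stabilization at the edge

Consider the synchronization loss
$$L(x)=-\sum_{i<j}c_{ij}\cos(x_i-x_j).$$
The symmetric couplings may have either sign, and satisfy $\sum_j|c_{ij}|\le1$ for every $i$. Here $\operatorname{Tr}H=-2L$, so lowering the loss sharpens the landscape.

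**Corollary 5.1** (Unclipped ZO equilibrates at the edge). *Let $C=\infty$, $\eta=\eta_0/d$ and $N=d^{3/2}$. From any $x_0$ with $\eta\operatorname{Tr}H(x_0)\ge2$,*
$$\big\langle|\eta\operatorname{Tr}H/2-1|\big\rangle+|\langle\mathcal D\rangle|\lesssim d^{-1/4}\log^2d,$$
*with constants depending only on $\eta_0$.*

The trace therefore settles at the edge, and Theorem 3.2 gives the Gibbs law there.

### 5.2 Two-layer networks beyond the edge

Let $x=(w_1,\dots,w_m)\in(\mathbb R^q)^m$, so that $d=mq$, and let $f_x(z)=m^{-1}\sum_j\tanh(w_j^\top z)$. For arbitrary data with $|z_i|\le1$ and $|y_i|\le1$, set
$$F(x)=\frac1{2n}\sum_i\big(f_x(z_i)-y_i\big)^2,\qquad L(x)=mF(x)+\frac\lambda2|x|^2 .$$
For a probability measure $\mu$ on $\mathbb R^q$, let $F(\mu)$ be the risk of $f_\mu(z)=\int\tanh(w^\top z)\,d\mu(w)$.

**Corollary 5.2** (Global risk bound). *Fix $\eta_0>2$ and $\lambda,T_\star>0$. Let $\eta=\eta_0/(\lambda d)$ and $C=\gamma^{-1}(2/\eta_0)\sqrt{T_\star\lambda d}$, and take $N=d^2$. From any $x_0$ with $|x_0|^2\le d$,*
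$$\langle F\rangle\le\inf_\mu\big\{F(\mu)+T_\star\mathrm{KL}(\mu\|\mu_0)\big\}+O\big(q^{-1}+q\,d^{-1/4}\log^2d\big),$$
*where $\mu_0=\mathcal N(0,T_\star I_q/\lambda)$. The constants depend only on $\eta_0$, $\lambda$ and $T_\star$.*

The infimum is the global optimum that mean-field Langevin dynamics attains by injecting noise (Chizat, 2022; Nitanda et al., 2022). Here instability and clipping supply the temperature.

For example, suppose that $\sum_iy_iz_i=0$ but the labels correlate with some neuron. The origin is then a strict local minimum, which traps small-step gradient descent. The infimum is strictly below $F(0)$, and it does not change when the data are embedded in a higher dimension. So for large $q$, and then large $m$, clipped ZO improves on this local minimum even when started there.

## 6 CONCLUSION

For ZO descent at high effective rank, the gap to the edge measures the distance from thermal equilibrium. This gives one meaning to the unclipped edge, the batch-clipped balance and the per-sample gated trace. Beyond the edge, batch clipping also regulates the temperature.

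The results have three limits. First, Fisher information is a local measure: without a functional inequality, it does not control very slow directions or the weights of separate wells. Second, we do not prove that the gap closes for every loss or under per-sample clipping, and our per-sample floor is a fixed fraction of $\eta C$. Third, the error $\mathcal E$ decays slowly, so the bounds do not certify existing experiments at moderate effective rank.

## A PROOFS

Our standing assumptions give $e^{-\ell}\le\varepsilon$, $\varepsilon\ell^4\le c$ and $\ell\le d^{1/8}$. We use $\|Au\|_j\lesssim\sqrt j\,\|A\|_F$ for Gaussian $u$, and we fix $k=16\ell$.

### A.1 The clipping rules

**Lemma A.1.** *Both rules of Section 2.2 satisfy Assumption 2.1. For the batch rule, $T$ is increasing in $\tilde r$, $\log\varsigma$ is $\frac12$-Lipschitz in $\log T$, and $\sigma|\nabla\log T|\le3\varepsilon$. Moreover, $\gamma$ maps $(0,\infty)$ onto $(0,1)$ and $\gamma'>0$.*

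*Proof.* Let $\phi$ be the standard normal density. The function $\sigma=\eta\|\operatorname{clip}_C(\tilde r\zeta)\|_2$ is increasing and $\eta$-Lipschitz in $\tilde r$, and $\sigma/\tilde r$ is nonincreasing. Also,
$$0\le-\frac{dp}{d\tilde r}=\frac{2\kappa\phi(\kappa)}{\tilde r}\le\min\Big\{\frac p{\tilde r},\frac1C\Big\}.$$
Hence $g\mapsto pg$ is $1$-Lipschitz, $|\operatorname{div}b-\eta p\tau|\le\eta\|H\|_{\rm op}\le\varepsilon$, and
$$\sigma_+|K(x)-K(y)|\le\eta\sigma_+|\tau(x)-\tau(y)|+\Lambda\eta|g(x)-g(y)| .$$
The moment condition follows from $|\operatorname{clip}_C(\tilde r\zeta)|\le\min(\tilde r,C)\max(1,|\zeta|)$ and $\sigma\asymp\eta\min(\tilde r,C)$.

For the per-sample rule, average the bounds on $b$ and $K$ over the samples. The triangle inequality in $L^2$ gives $|\sigma(x)-\sigma(y)|\le\frac\eta n\sum_i|g_i(x)-g_i(y)|$. The moment condition holds because the clipped average is at most $\eta C\le\Lambda\sigma$ in absolute value.

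In $T=\sigma^2/(2\eta p)$, both $\sigma$ and $1/p$ have logarithmic derivative in $[0,1]$ with respect to $\log\tilde r$. Together with $\sigma\le\eta\tilde r$ and $\eta|\nabla\tilde r|\le\varepsilon$, this proves the claims about $T$ and $\varsigma$.

For $\gamma$ we follow Anonymous (2026). The ratio $\mu_2'/p'=\kappa(1-p)/\phi$ is strictly increasing, by the tail bound $(1-p)/2>\kappa\phi/(1+\kappa^2)$. Since $\mu_2(0)=p(0)=0$, this gives $\mu_2'/p'>\gamma$, and so $\gamma'>0$. The limits $0$ and $1$ follow from the definitions. ∎

### A.2 A Gaussian step plus a short remainder

**Lemma A.2.** *Fix $x$. The pair $(s,u)$ can be coupled with a scalar $\hat s\ge\sigma/(2d)$ and a standard Brownian motion $(B_a)_{a\in[0,1]}$ in $\mathbb R^d$ such that:*

1. *$B$ is independent of $\hat s$;*
2. *$\mathbb E\hat s^2=\sigma^2$, and $\|\hat s\|_j\lesssim\sqrt j\,\sigma$ for all $j\ge1$;*
3. *the remainder $e=su-\hat sB_1$ satisfies $\mathbb Ee=b$ and $\|e\|_{2k}\lesssim\ell\sigma$.*

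*Proof.* Label the outcome by $(\operatorname{sign}s,\lfloor d|s|/\sigma\rfloor)$, with $\operatorname{sign}0=1$. Let $\hat s$ be the multiple of $\frac\sigma d(\lfloor d|s|/\sigma\rfloor+1)$ whose second moment is $\sigma^2$. The multiplier lies in $[(1+1/d)^{-1},1]$. Hence $\hat s\ge\sigma/(2d)$ and $|\hat s-|s||\le(|s|+\sigma)/d$, which proves the second claim.

Let $P_i$ be the probability of label $i$. Cauchy–Schwarz with weight $1+j^2/d^2$ on bin $j$ gives $\sum_i\sqrt{P_i}\lesssim\sqrt d$.

Given label $i$, the vector $\tilde u=\operatorname{sign}(s)u$ has a density $f\le1/P_i$ with respect to the standard Gaussian. Tilt Wiener measure by $f(W_1)$, so that $W_1$ has this conditional law. Put $f_a(z)=\mathbb Ef(z+\sqrt{1-a}\,u')$ for a standard Gaussian $u'$, and $\alpha_a=\nabla\log f_a(W_a)$. By Girsanov's theorem, $B_a=W_a-\int_0^a\alpha$ is a Brownian motion under the tilted law. Itô's formula gives, for $a<1$,
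$$S_a+Q_a/2=\log f_a(W_a)\le\log(1/P_i),\qquad S_a=\int_0^a\alpha\cdot dB,\quad Q_a=\int_0^a|\alpha|^2 .$$
Therefore $e^{Q_a/8}\le P_i^{-1/2}e^{-S_a/2-Q_a/8}$. The last factor is a stochastic exponential, so its mean is at most one. Let $a\uparrow1$, use $|W_1-B_1|^2\le Q_1$, and average over labels. With $\tilde u=W_1$, we obtain
$$\mathbb E\exp\big(|\tilde u-B_1|^2/8\big)\lesssim\sqrt d .$$
Finally, draw $s$ from its conditional law given the label and $\tilde u$.

The law of $B$ is the same for every label, so $B$ is independent of $\hat s$ and $\mathbb Ee=b$. The last display gives $\|\tilde u-B_1\|_{4k}\lesssim\sqrt\ell$. The bound on $e=(|s|-\hat s)\tilde u+\hat s(\tilde u-B_1)$ now follows from Hölder's inequality. ∎

### A.3 The shadow process

For two points $x,y$, write
$$Z=\Lambda|A(y-x)|/\sigma(x),\qquad\varrho=\sigma(x)/\sigma(y).$$
Assumption 2.1 and $|b|\le\sigma$ give
$$|1/\varrho-1|\le Z,\qquad|\mathcal D(y)-\mathcal D(x)|\lesssim Z,\qquad\sigma(x)|v(y)-v(x)|\lesssim Z+|\varrho-1|.\tag{10}$$
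We have $|\varrho-1|\le2Z$ when $Z\le\frac12$, and $|\varrho-1|\le e^\ell$ always. For random $x,y$, Markov's inequality therefore yields
$$\|Z\|_{2j\ell}\le\frac1{2e}\quad\Longrightarrow\quad\|\varrho-1\|_j\le2\|Z\|_j+\varepsilon .\tag{11}$$

Apply Lemma A.2 at every step, conditionally on the past. Write $b_t=b(x_t)$, $\sigma_t=\sigma(x_t)$ and $\chi_t=\hat s_t^2/\sigma_t^2$. Let $M=c_1/(\varepsilon\ell)$, with $c_1$ a small constant. Starting from $X_0=x_0$, define for integer $t$ and $a\in[0,1]$
$$D_t=x_t-X_t,\qquad w_t=\frac{2(b_t-D_t/M)}{\sigma_t^2},\qquad X_{t+a}=X_t-\hat s_tB^{(t)}_a-\frac a2\hat s_t^2w_t .$$

**Lemma A.3.** *For every $t$, the normalized lag $\delta_t=D_t/\sigma_t$ satisfies $\|\delta_t\|_k\lesssim\ell/\sqrt\varepsilon$.*

*Proof.* Subtracting the two recursions gives
$$\frac{D_{t+1}}{\sigma_t}=\Big(1-\frac1M\Big)\delta_t+n_t,\qquad n_t=\frac{\chi_tb_t-e_t}{\sigma_t}+\frac{(1-\chi_t)\delta_t}{M}.$$
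Given the past, $n_t$ has mean zero and $L^{2k}$ norm $O(\ell(1+|\delta_t|/M))$.

Set $\bar\delta=c_2\sqrt{M\ell^3}$, with $c_2$ a large constant. Since $\varepsilon\ell^4\le c$, we have $\ell\le\bar\delta\le M$. Suppose inductively that $\|\delta_t\|_k\le\bar\delta$, so that $\|n_t\|_k\lesssim\ell$.

For Euclidean random vectors with $\mathbb E[V'|V]=0$ and $k\ge2$, one has
$$\|V+V'\|_k^2\le\|V\|_k^2+(k-1)\|V'\|_k^2$$
(Ricard & Xu, 2016). Hence, for $c_2$ large,
$$\|D_{t+1}/\sigma_t\|_k^2\le(1-1/M)^2\bar\delta^2+O(\ell^3)\le\big(1-1/(2M)\big)^2\bar\delta^2 .$$

It remains to replace $\sigma_t$ by $\sigma_{t+1}$. For the pair $(x_t,x_{t+1})$, conditionally on the past, $\|Z\|_j\lesssim\varepsilon j$ for every $j$. Then (11) gives $\|\sigma_t/\sigma_{t+1}-1\|_{2k}\lesssim\varepsilon\ell$, again conditionally. By conditional Hölder,
$$\|\delta_{t+1}-D_{t+1}/\sigma_t\|_k\lesssim\varepsilon\ell(\bar\delta+\ell).$$
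For $c_1$ small, this is at most $\bar\delta/(2M)$. Thus $\|\delta_{t+1}\|_k\le\bar\delta$, which closes the induction. ∎

Let $\sigma_0'=\sigma_-/(2d)$, let $\Xi$ be an independent standard Gaussian vector, and set
$$Y=X_U+\sigma_0'\Xi,\qquad Y_0=x_0+\sigma_0'\Xi .$$
From now on, $Z$ and $\varrho$ refer to the pair $(x_J,Y)$. With $a=U-J$,
$$Y-x_J=-D_J-\hat s_JB^{(J)}_a-a\chi_J(b_J-D_J/M)+\sigma_0'\Xi .$$
We bound each term using Lemmas A.2 and A.3, and then apply (11) and (10). Since $\|\delta_J\|_k/M\lesssim\omega$, this gives
$$\Big\|\frac{Y-x_J}{\sigma_J}\Big\|_k\lesssim\sqrt{\ell d},\qquad\|Z\|_k+\|\varrho-1\|_8+\big\|\sigma_J(v(Y)-w_J)\big\|_4\lesssim\omega .\tag{12}$$

### A.4 Proof of Theorem 3.1

**The shadow.** Let $\rho$ be the density of the finite measure $\mathbb E[\hat s_J^2;\,Y\in\cdot\,]$. Set
$$\nu=\frac{\rho}{\mathcal Z\sigma^2},\qquad\mathcal Z=\mathbb E[\chi_J\varrho^2]=1+O(\omega).$$
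Then $\nu$ is the law of $Y$ after tilting the probability by $\chi_J\varrho^2/\mathcal Z$. By (12), this tilt is within $O(\omega)$ in total variation of the tilt by $\chi_J$. The latter preserves the law of $x_J$, because $\chi_J$ has conditional mean one.

By (12) and Markov's inequality, (4) holds for $y=Y$ outside an event of probability $2e^{-k}$. Since $\|\chi_J\|_2\lesssim1$, this event has probability $O(\omega)$ under both tilts. So $\nu$ shadows the run with failure probability $O(\omega)$.

The gap $\mathcal D$ is bounded. By (10), any shadow $\nu'$ with failure probability $\delta$ therefore satisfies
$$\int\mathcal D\,d\nu'=\langle\mathcal D\rangle+O(\omega+\delta).\tag{13}$$

**The entropy balance.** Write $(V,V')_*=\mathbb E[\hat s_J^2\,V\cdot V']$, so that $\|V\|_*\lesssim\|\sigma_JV\|_4$. Let $\psi=\nabla\log\rho(Y)$.

Since $\rho$ is a Gaussian convolution, $\log\rho$ is smooth, and it and its first two derivatives grow at most polynomially. Apply Itô's formula to $\log\rho(X+\sigma_0'\Xi)$ on each unit interval. Since $U$ is exponential,
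$$\frac{\mathbb E\log\rho(Y)-\mathbb E\log\rho(Y_0)}{N}=\frac12\mathbb E\big[\hat s_J^2\big(\Delta\log\rho(Y)-w_J\cdot\psi\big)\big]=-\frac12(\psi,\psi+w_J)_* .\tag{14}$$
The last equality is integration by parts against $\rho$.

We claim that the left side is $O(d(\ell+\log N)/N)$. Let $\hat\rho=\rho/\int\rho$. It is bounded by $\rho_{\max}=(2\pi\sigma_0'^2)^{-d/2}$. So it suffices to bound $\mathbb E\log(\rho_{\max}/\hat\rho)$ above by $O(d(\ell+\log N))$, both at $Y$ and at $Y_0$. Put $\beta=(\sigma_0'/\sigma_+)^2\ge e^{-2\ell}$.

- *At $Y$.* Since $\hat s_J\ge\sigma_0'$, the function $\hat\rho$ is at least $\beta$ times the density of $Y$. The entropy of $Y$ is at most $\frac d2\log(2\pi e\,\mathbb E|Y-x_0|^2/d)$, and $\mathbb E|Y-x_0|^2\lesssim N^2d\sigma_+^2$.
- *At $Y_0$.* The event that $U\le\beta$ and $|X_U-x_0|\lesssim\sigma_0'\sqrt d$ has probability at least $c\beta/N$. Hence $\hat\rho(Y_0)\ge c\beta^2N^{-1}\rho_{\max}\exp(-|\Xi|^2-O(d))$.

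This proves the claim. Thus (14) gives $(\psi,\psi+w_J)_*=O(\mathcal E)$. Since $\|w_J\|_*\lesssim1$, it also gives $\|\psi\|_*\lesssim1$.

**The identity.** Integration by parts gives $(\psi,v(Y))_*=-\int\rho\operatorname{div}v$. Hence
$$\|\psi+v(Y)\|_*^2=(\psi,\psi+w_J)_*+(\psi,v(Y)-w_J)_*+\int(|v|^2-\operatorname{div}v)\rho .$$
The first two terms are $O(\mathcal E)$, by (14) and (12). For the third, $|\nabla\sigma|\lesssim\varepsilon$ gives
$$\frac{\sigma^2}4\big(|v|^2-\operatorname{div}v\big)=R^2-\frac12\operatorname{div}b+\frac{b\cdot\nabla\sigma}{\sigma}=\mathcal D+O(\varepsilon).$$
By (13), we conclude that $\|\psi+v(Y)\|_*^2=4\langle\mathcal D\rangle+O(\mathcal E)$. Finally,
$$4\mathcal Z\,\mathcal I(\nu)=\|\psi+v(Y)-2\nabla\log\sigma(Y)\|_*^2,\qquad\|\nabla\log\sigma(Y)\|_*\lesssim\varepsilon .$$
This proves (5).

**The converse.** We may assume $\mathcal I(\nu')<\infty$, so that $\nabla\nu'$ is integrable. Integration by parts gives
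$$\int\mathcal D\,d\nu'=\frac12\int b\cdot(v+\nabla\log\nu')\,d\nu'+O(\varepsilon).$$
Now use $|b|\le\sigma$, Cauchy–Schwarz and (13). ∎

Corollary 3.3 is (5) with $K=\eta\operatorname{Tr}H_p$.

### A.5 Proof of Theorem 3.2

The conditional density $\nu_{\widehat T}$ is proportional to $\nu(y)\exp\big(-(\log\widehat T-\log T(y))^2/(2\varepsilon)\big)$. At the sampled point, therefore,
$$\nabla\log\nu_{\widehat T}+\frac g{\widehat T}=(\nabla\log\nu+v)+\big(e^{-\sqrt\varepsilon\zeta}-1\big)v+\frac{\zeta}{\sqrt\varepsilon}\nabla\log T .$$
Multiply by $\varsigma(\widehat T)$, which equals $\sigma(y)e^{O(\sqrt\varepsilon|\zeta|)}$ by Lemma A.1. We have $\sigma|v|\le2$, $\sigma|\nabla\log T|\le3\varepsilon$ and $\mathcal I(\nu)\lesssim1$, and $\zeta$ is independent of $y$. So the product differs from $\sigma(\nabla\log\nu+v)$ by $O(\sqrt\varepsilon)$ in $L^2$. Taking second moments and applying (5) completes the proof. ∎

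### A.6 Proof of Theorem 4.1

**Lemma A.4** (One-step loss balance). *Under (2) and (3),*
$$\mathbb E[L(x_t)-L(x_{t+1})\mid x_t=x]=2T\mathcal D+O(\varepsilon\sigma^2/\eta).$$

*Proof.* Let $\hat g=g/r$, or any unit vector if $r=0$, and let $\zeta=u^\top\hat g$. Put $u'=u+(\zeta'-\zeta)\hat g$, with $\zeta'$ an independent standard normal. Then $u'$ is standard Gaussian and independent of $s$.

Set $G(z)=L(x+z)-L(x)-g^\top z$. By (3), $|\nabla G(z)|\le|Az|/\eta$. Hence
$$\mathbb E|G(-su)-G(-su')|\le\eta^{-1}\mathbb E\big[s^2|\zeta-\zeta'|(|Au|+|Au'|)\big]\lesssim\varepsilon\sigma^2/\eta .$$
The heat equation and (3) give
$$\mathbb EG(-su')=\frac12\mathbb E\int_0^{s^2}\tau(x+\sqrt a\,u')\,da=\frac{\sigma^2\tau}2+O(\varepsilon\sigma^2/\eta).$$
Up to the stated error, the expected decrease is therefore $\eta pr^2-\sigma^2\tau/2=2T\mathcal D$. ∎

**Part (i).** Since $r_\star\asymp C$, we have $T_\star\asymp\eta C^2\ge\sigma^2/\eta$. Lemma A.4 and (5) then give
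$$\mathcal I(\nu)=\big\langle(1-T/T_\star)\mathcal D\big\rangle+\mathcal Q/2+O(\mathcal E).\tag{15}$$
For a fixed value of $\tau_\star$, define three functions of $r$:
$$P=p\Big(\frac T{T_\star}-1\Big)=\frac{\sigma^2}{2\eta T_\star}-p,\qquad h=\frac{r^2}{T}=\frac{2(r/\tilde r)^2}{\eta\gamma(C/\tilde r)},\qquad\theta=\min\{1,|r/r_\star-1|\}.$$
By Lemma A.1, $P$ and $h$ are nondecreasing, and both have positive derivative at $r_\star$. By (7), $P(r_\star)=0$ and $h(r_\star)=\tau_\star$. The function $P$ is also bounded.

For $r\ge r_\star/2$, the functions $P$ and $\eta h$ depend smoothly on $r/C$ and $r_\star/C$ alone, and $r_\star/C$ ranges over a compact subset of $(0,\infty)$. Combining this with monotonicity gives, for all $r\ge0$,
$$|P|\asymp\theta,\qquad\eta|h-\tau_\star|\gtrsim\theta,$$
and $P$ and $h-\tau_\star$ have the same sign. Since $\mathcal D=\frac{\eta p}2(h-\tau)$, Young's inequality yields
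$$(1-T/T_\star)\mathcal D=-\frac\eta2P(h-\tau_\star)+\frac\eta2P(\tau-\tau_\star)\le-c\,\theta^2+O\big(\eta^2(\tau-\tau_\star)^2\big).$$
Substituting into (15) proves (8).

**Part (ii).** The index $J$ is geometric, so
$$\mathcal Q=(e^{1/N}-1)\frac{L(x_0)-\langle L\rangle}{T_\star}\le\frac{2(L(x_0)-\inf L)}{NT_\star}.$$
This proves the first claim.

On the event (4), $|r(y)-r(x_J)|\lesssim\omega C$, so $\int\theta^2d\nu\lesssim\delta_\star$. Let $\vartheta\in[0,1]$ be a fixed Lipschitz function of $r/r_\star$ that equals one on $[\frac34,\frac32]$ and vanishes outside $[\frac12,2]$. Set $\nu_\star\propto\vartheta^2\nu$. The normalizing constant is $1-O(\delta_\star)$, so $\nu_\star$ is within $O(\delta_\star)$ of $\nu$ in total variation.

On the support of $\vartheta$,
$$\sigma^{-2}\asymp\frac{\tau_\star}{T_\star},\qquad\Big|v-\frac g{T_\star}\Big|^2\lesssim\theta^2\frac{\tau_\star}{T_\star},\qquad|\nabla\vartheta|^2\lesssim\varepsilon^2\frac{\tau_\star}{T_\star}.$$
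Consequently,
$$I(\nu_\star\|\pi_{T_\star})\lesssim\int\Big(\vartheta^2|\nabla\log\nu+v|^2+\vartheta^2|v-g/T_\star|^2+|\nabla\vartheta|^2\Big)d\nu\lesssim\delta_\star\frac{\tau_\star}{T_\star}.$$
This proves (9). ∎

### A.7 Proof of Corollary 5.1

Here $\|H\|_{\rm op}\le2$, $r\le\sqrt d$ and $\tau=-2L$. So (3) holds with $A=O(1/d)I$, and we have $\varepsilon\asymp d^{-1/2}$ and $\mathcal E\lesssim d^{-1/4}\log^2d$.

Put $z=1-\eta\tau/2=1+\eta L$, so that $\mathcal D=z-(1-R^2)$. We have $2\eta T=\sigma^2$ and $\sigma^2(1-R^2)\le\eta^2r_0^2$. Lemma A.4 therefore gives, for some constant $c_3$,
$$\mathbb E[z_{t+1}-z_t\mid x_t]\le-\sigma_t^2(z_t-c_3\varepsilon)+\eta^2r_0^2 .$$
Also, $|L(x_{t+1})-L(x_t)|\le|s|\,|u^\top g|+s^2|u|^2$, which is $O(1)$ in $L^2$. Hence $\mathbb E(z_{t+1}-z_t)^2\lesssim d^{-2}$.

By Taylor's inequality, the mean of $(z_t-c_3\varepsilon)_+^2$ increases by at most $O(d^{-2})$ per step. It starts at zero, so
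$$\langle z_+\rangle\lesssim\varepsilon+\sqrt N/d\lesssim d^{-1/4}.$$
Now (5) reads
$$\mathcal I(\nu)+\langle z_-\rangle+\langle1-R^2\rangle=\langle z_+\rangle+O(\mathcal E).$$
All three terms on the left are nonnegative, so each is $O(d^{-1/4}\log^2d)$. ∎

### A.8 Proof of Corollary 5.2

The Hessian of $mF$ is the sum of two parts. The Gauss–Newton part is positive semidefinite with trace at most one. The other part is block diagonal, with $m$ blocks of nuclear norm at most two. Thus $\|H\|_{\rm op}\le\lambda+3$ and $|\tau-\lambda d|\le3m$. Differentiating once more gives $|\nabla_{w_j}\tau|\lesssim1$ for every $j$.

Since $\sigma_+\asymp d^{-1/2}$, condition (3) holds with $A=O(1/d)I$. Apply Theorem 4.1 with $\tau_\star=\lambda d$. Our choice of $C$ makes the temperature in (7) equal to the prescribed $T_\star$, and
$$\delta_\star\lesssim q^{-2}+d^{-1/4}\log^2d .$$
If $\delta_\star>c$, the claim is trivial because $F\le2$. Otherwise (9) gives $I(\nu_\star\|\pi_{T_\star})\lesssim\delta_\star d$.

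We now condition on all neurons but one, as in Chen et al. (2022). Let $\nu_j$ and $\pi_j$ be the conditional laws of $w_j$ under $\nu_\star$ and $\pi_{T_\star}$. Then $\pi_j\propto e^{-mF/T_\star}\mu_0$, and $mF$ oscillates by at most $4$ in $w_j$. The bounded-perturbation principle (Holley & Stroock, 1987) gives
$$\mathrm{KL}(\nu_j\|\pi_j)\le\frac{T_\star}{2\lambda}e^{4/T_\star}I(\nu_j\|\pi_j).$$
The conditional Fisher informations add up, in expectation, to $I(\nu_\star\|\pi_{T_\star})$. Therefore
$$\sum_j\mathbb E\,\mathrm{KL}(\nu_j\|\pi_j)\lesssim\delta_\star d .\tag{16}$$

Fix $\mu$, draw $x\sim\nu_\star$, and let $x^{(j)}$ be $x$ with $w_j$ redrawn from $\mu$. The Gibbs variational principle and $\mathrm{KL}(\nu_j\|\mu_0)\ge0$ give
$$T_\star\,\mathbb E\,\mathrm{KL}(\nu_j\|\pi_j)\ge m\,\mathbb E\big[F(x)-F(x^{(j)})\big]-T_\star\mathrm{KL}(\mu\|\mu_0).\tag{17}$$
Each redraw changes the network output by at most $2/m$, and the mean changes sum over $j$ to $f_\mu-f_x$. Expanding the square and using convexity in the output,
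$$\sum_j\mathbb E\big[F(x)-F(x^{(j)})\,\big|\,x\big]\ge F(x)-F(\mu)-2/m .$$
Sum (17) over $j$, divide by $m$, and apply (16). This gives
$$\int F\,d\nu_\star\le F(\mu)+T_\star\mathrm{KL}(\mu\|\mu_0)+2/m+O(q\delta_\star).$$

Finally, $F$ is bounded and $2/\sqrt m$-Lipschitz, and the shadow distance in (4) is $O(\sqrt\ell)$. Hence $\langle F\rangle\le\int F\,d\nu_\star+O(\delta_\star+\sqrt{\ell/m})$. Since $m=d/q$, all these errors are within the stated bound. ∎
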